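# Covariance Steering with Wasserstein Terminal Cost under an Uncertain Noise Law: An Exact SDP for the Wasserstein-Penalized Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon covariance steering with a Wasserstein terminal cost when an adversary chooses the law of the noise. The system is linear and may be partially observed, the target and the nominal noise law are Gaussian, and there are no state or input constraints. The actual noise may be non-Gaussian and correlated in time, but it is independent of the controller's random seed.

When the adversary is charged for its squared Wasserstein distance from the nominal law, we prove that the minimax problem over *all* causal policies is equivalent to a semi-definite program (SDP) of polynomial size. Whenever the value is finite, it is attained by affine feedback plus a Gaussian signal drawn before the first step. When the adversary is instead confined to a Wasserstein ball, the same SDP with one more variable gives the best randomized affine policy. Nonlinear policies can then do strictly better, but they never gain more than is gained by dividing the radius by $\sqrt{1+\pi^2}$.

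Randomization is essential. On a ball, deterministic policies can be worse by an unbounded factor, and the penalized problem over deterministic affine policies is NP-hard.

## I. Introduction

Covariance steering (CS) seeks a feedback policy that brings the law of the state of a stochastic linear system to, or close to, a prescribed Gaussian law. A standard design builds this terminal law by reshaping the noise that enters the system, so it depends directly on the noise model. This paper asks which policy is best when that model is only approximately right, and how to compute it.

*Literature Review:* Covariance control originates in [2], and finite-horizon theories are developed in [3]–[5]. The Wasserstein terminal cost was introduced in [6]. In discrete time it gives a non-convex problem in the parameters of a deterministic history feedback policy [7]. Balci and Bakolas [1] obtained an exact SDP by allowing randomized state feedback, and showed that the optimal policy is deterministic when the state matrices are non-singular. They named robust versions and dynamic games as future work.

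Robust CS has been studied within classes of affine policies [8]–[10]. The closest formulation is that of Pilipovsky and Tsiotras [10], who steer a Wasserstein ball of noise laws into a Wasserstein ball around the target. They bound the propagated ambiguity set and relax the terminal covariance condition. They also handle path constraints, which we do not.

For expected quadratic costs, a Wasserstein penalty on the adversary is used in [11]. Affine policies are known to be minimax optimal for stagewise Wasserstein balls around Gaussian laws [12]. Nylöf, Kuhn, Lygeros and Ferrari-Trecate [13] recently proved the same for a single ball around the law of the whole noise sequence. The results in [12], [13] rest on a cost that is convex in the inputs and linear in the noise law, so that one least favorable law certifies optimality. A Wasserstein terminal cost has neither property. It is non-convex in the inputs, and it is convex in the law over which one maximizes.

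*Main Contributions:* We work with unconstrained linear systems, Gaussian nominal and target laws, and an adversary who does not see the controller's seed.

1. The Wasserstein-penalized minimax problem over all causal policies and all noise laws with finite second moments is exactly an SDP (Theorem 1). So is a game against an opponent who observes the noise causally (Corollary 1).
2. On a Wasserstein ball, the SDP is exact for randomized affine policies. These are optimal among all causal policies up to a factor $\sqrt{1+\pi^2}<3.3$ in the radius, for every system and horizon. With state feedback, non-degenerate noise and positive nominal cost, they are exactly optimal for small radii (Theorem 2). They are not optimal for all radii (Theorem 5), in contrast with [13].
3. The randomization that vanishes at the nominal optimum in [1] is indispensable under ambiguity. Every deterministic policy, linear or not, has a worst-case terminal error on a ball bounded below independently of the actuation (Theorem 3). The penalized problem over deterministic affine policies is NP-hard (Theorem 4).

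Several tools are borrowed. Randomized affine policies and moment matching come from [1], and purified outputs from [14]. The orthogonal splitting in Section III is the usual completion of squares [15]. The lower bound adapts the proof of the van Trees inequality [16], with the cosine prior known from estimation of a bounded normal mean [17]. That randomization can help under ambiguity was observed for other decision problems in [18].

*Structure of the Paper:* Section II states the problems. Section III bounds the cost of a family of randomized affine policies, and Section IV gives a matching bound for all causal policies. Section V derives the SDP. Section VI treats deterministic policies, Section VII gives an example in which nonlinear feedback wins, and Section VIII concludes.

## II. Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. The pseudoinverse of $H$ is $H^\dagger$, and $\operatorname{vertcat}$ denotes vertical concatenation. Gaussian laws may be degenerate.

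### B. Wasserstein Distance

The squared distance $W_2^2(\rho,\rho')$ is the minimum of $\mathbb E|x-x'|^2$ over all couplings of $x\sim\rho$ and $x'\sim\rho'$. We use the following standard facts about laws with finite second moments [19].

- $W_2^2$ is the squared distance between the means plus $W_2^2$ between the centered laws.
- On the real line, the monotone coupling is the unique optimal one.
- If the two laws depend measurably on a parameter, an optimal coupling can be chosen measurably [19, Cor. 5.22].

The Gaussian formula of [20] gives, for a vector $c$,

$$W_2^2\big(\mathcal N(0,cc^{\mathrm T}),\mathcal N(0,\Sigma)\big)=|c|^2+\operatorname{tr}\Sigma-2\sqrt{c^{\mathrm T}\Sigma c}.\tag{1}$$

Talagrand's inequality [21], after a linear change of variables, states that

$$W_2^2\big(P,\mathcal N(0,\Sigma)\big)\le 2\|\Sigma\|_2\,\mathrm{KL}\big(P\,\|\,\mathcal N(0,\Sigma)\big).\tag{2}$$

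### C. Problem Formulation

Let $\xi\in\mathbb R^p$ collect all exogenous randomness. For $k=0,\dots,N-1$, consider

$$x_0=\mu_0+D_0\xi,\qquad x_{k+1}=A_kx_k+B_ku_k+D_{k+1}\xi,\qquad y_k=C_kx_k+D^y_k\xi,\tag{3}$$

where $x_k\in\mathbb R^n$. The nominal law of $\xi$ is $\hat P=\mathcal N(0,\Sigma_\xi)$, with $\Sigma_\xi=SS^{\mathrm T}$ and $S\in\mathbb R^{p\times p}$. The actual law $P$ is any law with finite second moments. The target is $\rho_{\mathrm d}=\mathcal N(\mu_{\mathrm d},\Sigma_{\mathrm d})$.

A *causal policy* $\gamma$ is a sequence of Borel maps $u_k=\gamma_k(y_0,\dots,y_k,\omega)$. The seed $\omega$ is uniform on $[0,1]$ and independent of $\xi$. The set of these policies is $\Pi$. A policy is *deterministic* if it does not use $\omega$. It is *randomized affine* if each $u_k$ is an affine function of $y_0,\dots,y_k$ plus a square-integrable function of $\omega$.

Given $Q_k\succeq0$, $R_k\succeq0$ and $\lambda>0$, define

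$$J(\gamma,P)=\mathbb E\sum_{k=0}^{N-1}\big(x_k^{\mathrm T}Q_kx_k+u_k^{\mathrm T}R_ku_k\big)+\lambda W_2^2(\rho_N,\rho_{\mathrm d})\in[0,\infty],$$

where $\rho_N$ is the law of $x_N$ under $\gamma$ and $P$.

**Problem 1 (Penalty).** Given $\kappa>0$, find a policy attaining

$$V(\kappa)=\inf_{\gamma\in\Pi}\ \sup_P\ \big\{J(\gamma,P)-\kappa W_2^2(P,\hat P)\big\}.$$

**Problem 2 (Ball).** Given $\varepsilon\ge0$, find a policy attaining

$$U(\varepsilon)=\inf_{\gamma\in\Pi}\ \sup_{W_2(P,\hat P)\le\varepsilon}J(\gamma,P).$$

We write $U_{\mathrm{aff}}(\varepsilon)$ for the value of Problem 2 over randomized affine policies, and $J^\star=U(0)$ for the nominal value.

*Remark.* Problem 1 seeks the best guarantee of the form $J(\gamma,P)\le V+\kappa W_2^2(P,\hat P)$ that holds for every $P$ at once. Thus $\kappa$ plays the role of a squared $H_\infty$ attenuation level.

The following special case is the model of [1] with non-degenerate noise. It is assumed only where stated.

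**Assumption 1.** We have $\xi=\operatorname{vertcat}(x_0-\mu_0,w_0,\dots,w_{N-1})$, $x_{k+1}=A_kx_k+B_ku_k+w_k$, $y_k=x_k$, and $\Sigma_\xi\succ0$.

## III. Randomized Affine Feedback Policy

### A. Compact Form

Let $O_k\xi$ be the vector of outputs $y_0,\dots,y_k$ that (3) produces when $\mu_0=0$ and all inputs vanish. The actual outputs differ from $O_k\xi$ by a known affine function of $u_0,\dots,u_{k-1}$. By induction on $k$, the causal policies are therefore exactly those in which $u_k$ is a Borel function of $(O_k\xi,\omega)$. Likewise, with $u=\operatorname{vertcat}(u_0,\dots,u_{N-1})$, the randomized affine policies are

$$u=v+\Theta\xi+\nu,\qquad\Theta\in\mathcal K:=\{\operatorname{vertcat}(K_0O_0,\dots,K_{N-1}O_{N-1})\},$$

where the $K_k$ are arbitrary and $\nu$ is a centered, square-integrable function of $\omega$.

Stack all $Q_k^{1/2}x_k$, all $R_k^{1/2}u_k$, and finally $\sqrt\lambda(x_N-\mu_{\mathrm d})$ into

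$$z=g+Hu+G\xi .$$

With $F=\sqrt\lambda\operatorname{vertcat}(0,I_n)$, we have

$$J(\gamma,P)=\min_r\mathbb E|z-Fr|^2,\tag{4}$$

where $r\sim\mathcal N(0,\Sigma_{\mathrm d})$ may be coupled arbitrarily with $(\xi,\omega)$.

We may assume that $H$ has full column rank, which is automatic if all $R_k\succ0$. Indeed, suppose $Hc=0$ and $c_i$ is the first non-zero entry of $c$. Subtract from $u$ the multiple of $c$ that makes its $i$-th scalar entry zero. This preserves $z$, causality and each policy class, so that entry can be deleted. Repeating the step removes the kernel.

Define

$$\bar\Lambda=HH^\dagger,\qquad\Lambda=I-\bar\Lambda,\qquad\Omega=F^{\mathrm T}\Lambda F.$$

The matrices $\Lambda$ and $\bar\Lambda$ are orthogonal projections, and $\Lambda H=0$.

### B. A Convex Upper Bound

The decision variable is $a=(v,\Theta,L)$, which ranges over the closed convex set

$$\mathcal A=\{(v,\Theta,L):\ \Theta\in\mathcal K,\ L\in\mathbb R^{n\times p},\ LL^{\mathrm T}\preceq\Sigma_{\mathrm d}\}.$$

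It defines the policy

$$\gamma_a:\qquad u=v+\Theta\xi+H^\dagger Fr_0,\qquad r_0\sim\mathcal N(0,\Sigma_{\mathrm d}-LL^{\mathrm T}),\tag{5}$$

where $r_0$ is generated from the seed. Informally, $LL^{\mathrm T}$ is the part of the target covariance assigned to the exogenous noise. The controller samples the remaining part itself and steers toward that sample in open loop.

The matrices

$$\Phi=G+H\Theta,\qquad Z=\big[\,g+Hv,\ \ \Phi S-FL\,\big]$$

are affine in $a$. The adversary will be described by a point of the convex set

$$\mathcal M=\{(\Delta,Y):\ \Delta\in\mathbb R^{p\times(1+p)},\ Y\succeq\Delta\Delta^{\mathrm T}\}.$$

For such a point, write $\Delta=[b,\Delta_1]$ with $b\in\mathbb R^p$, and $X=Y-\Delta\Delta^{\mathrm T}$. Define

$$f(a;\Delta,Y)=\|Z+\Phi\Delta\|^2+\operatorname{tr}(\Phi X\Phi^{\mathrm T})+\operatorname{tr}\big(\Omega(\Sigma_{\mathrm d}-LL^{\mathrm T})\big).\tag{6}$$

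Every $P$ is the law of $S\zeta+d$ for some pair $(\zeta,d)$ with $\zeta\sim\mathcal N(0,I_p)$, and the least possible value of $\mathbb E|d|^2$ is $W_2^2(P,\hat P)$. Put $\hat\zeta=\operatorname{vertcat}(1,\zeta)$.

**Lemma 1.** Let $P$ be the law of $S\zeta+d$, and let $\Delta=\mathbb E[d\hat\zeta^{\mathrm T}]$ and $Y=\mathbb E[dd^{\mathrm T}]$. Then $(\Delta,Y)\in\mathcal M$, and $J(\gamma_a,P)\le f(a;\Delta,Y)$ for every $a\in\mathcal A$.

*Proof.* The vector $d^\perp=d-\Delta\hat\zeta$ is orthogonal to $\hat\zeta$ and has covariance $X$, so $X\succeq0$. Take $r_0$ independent of $(\zeta,d)$ and use $r=L\zeta+r_0$ in (4). Then

$$z-Fr=(Z+\Phi\Delta)\hat\zeta+\Phi d^\perp-\Lambda Fr_0 .$$

The three terms are orthogonal, and their second moments are the three terms of (6). ∎

The last term of (6) is concave in $L$. It cancels exactly against part of the first term.

**Lemma 2.** On $\mathcal A\times\mathcal M$, the function $f$ is convex in $a$ and affine in $(\Delta,Y)$.

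*Proof.* Define the affine function

$$\ell(L)=|\Lambda g|^2+\|\Lambda GS\|^2-2\langle\Lambda GS,FL\rangle+\operatorname{tr}(\Omega\Sigma_{\mathrm d}).\tag{7}$$

Since $\Lambda H=0$, we have $\Lambda\Phi=\Lambda G$ and $\Lambda Z=[\Lambda g,\ \Lambda GS-\Lambda FL]$. Hence

$$\|\Lambda Z\|^2+\operatorname{tr}\big(\Omega(\Sigma_{\mathrm d}-LL^{\mathrm T})\big)=\ell(L).$$

Splitting the first term of (6) along $\bar\Lambda$ and $\Lambda$ gives

$$f=\|\bar\Lambda(Z+\Phi\Delta)\|^2+\operatorname{tr}(\Phi X\Phi^{\mathrm T})+\|\Lambda G\Delta\|^2+2\langle\Lambda Z,G\Delta\rangle+\ell(L).$$

Each term is convex in $a$. Expanding (6) instead gives

$$f=\ell(L)+\|\bar\Lambda Z\|^2+2\langle\Phi^{\mathrm T}Z,\Delta\rangle+\operatorname{tr}(\Phi^{\mathrm T}\Phi Y),\tag{8}$$

which is affine in $(\Delta,Y)$. ∎

Let $\mathcal M_\varepsilon=\{(\Delta,Y)\in\mathcal M:\operatorname{tr}Y\le\varepsilon^2\}$, which is compact and convex. Define

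$$\underline f(\Delta,Y)=\inf_{a\in\mathcal A}f(a;\Delta,Y),\qquad\varphi(\varepsilon)=\max_{\mathcal M_\varepsilon}\underline f .$$

The maximum exists because $\underline f$ is upper semicontinuous. Since $\underline f$ is concave, $\varphi$ is a concave function of $\varepsilon^2$.

**Lemma 3.** For $\varepsilon>0$ and $\kappa>0$,

$$\min_{\mathcal A}\max_{\mathcal M_\varepsilon}f=\varphi(\varepsilon),\qquad
\min_{\mathcal A}\sup_{\mathcal M}\,(f-\kappa\operatorname{tr}Y)=\sup_{\mathcal M}\,(\underline f-\kappa\operatorname{tr}Y).\tag{9}$$

Both sides of the second identity may be $+\infty$.

*Proof.* A continuous convex-concave function on two convex sets, one of them compact, satisfies the minimax equality [22]. Moreover,

$$f(a;0,\varepsilon^2I/p)\ge|g+Hv|^2+\varepsilon^2\|\Phi\|^2/p,$$

and the right side has compact sublevel sets in $\mathcal A$. This proves the first identity, including attainment.

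For $j=1,2,\dots$, let $f_j(a)=\max_{\mathcal M_j}(f-\kappa\operatorname{tr}Y)$. These functions are continuous, are non-decreasing in $j$, and have compact sublevel sets. Let $c$ be the right side of the second identity. The left side is at least $c$, so we may assume $c<\infty$. The minimax equality gives $\min f_j\le c$ for each $j$. The sets $\{f_j\le c\}$ are thus non-empty, compact and nested. At any common point the supremum over $\mathcal M$ is at most $c$. ∎

## IV. A Lower Bound for All Causal Policies

We let the adversary draw the *mean* of the noise at random. The controller does not observe this draw. The Wasserstein cost, however, is evaluated separately for each draw, so the variable $r$ in (4) is independent of it. Replacing the random law by its mixture would lose this independence.

Let $h$ be either the standard normal density or the *cosine density*

$$h(t)=\pi^{-1}\cos^2(t/2)\,\mathbf 1_{\{|t|\le\pi\}}.$$

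Both are continuously differentiable on $\mathbb R$. Their scores $s=-h'/h$ are $s(t)=t$ and $s(t)=\tan(t/2)$, respectively. If $\theta$ has independent entries with density $h$ and $s(\theta)$ is taken entrywise, then in both cases

$$\mathbb E\theta=\mathbb Es(\theta)=0,\qquad\mathbb E[s(\theta)s(\theta)^{\mathrm T}]=\mathbb E[\theta s(\theta)^{\mathrm T}]=I.\tag{10}$$

**Lemma 4.** Let $\theta$, a standard normal vector $\zeta$, and $\omega$ be independent. Put $\eta=\operatorname{vertcat}(\theta,\zeta)$ and $\sigma=\operatorname{vertcat}(s(\theta),\zeta)$. If $\psi$ is a square-integrable Borel function of $(O\eta,\omega)$ for some matrix $O$, then $\mathbb E[\psi\,\sigma^{\mathrm T}c]=0$ for every $c\in\ker O$.

*Proof.* Let $\varrho$ be the density of $\eta$. Then $\sigma\varrho=-\nabla\varrho$, so the expectation equals $-\iint\psi\,\partial_c\varrho\,d\eta\,d\omega$. This integral converges absolutely by the Cauchy–Schwarz inequality. On each line parallel to $c$, the function $\psi$ is constant and $\partial_c\varrho$ integrates to zero. Fubini's theorem completes the proof. ∎

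Fix $(\Delta,Y)\in\mathcal M$. Factor $X=MM^{\mathrm T}$, where $M\in\mathbb R^{p\times p}$ has mutually orthogonal columns. For $\theta\in\mathbb R^p$, define

$$P_\theta=\mathcal N\big(b+M\theta,\ (S+\Delta_1)(S+\Delta_1)^{\mathrm T}\big).$$

Coupling $b+M\theta+(S+\Delta_1)\zeta$ with $S\zeta$ shows that

$$W_2^2(P_\theta,\hat P)\le|b+M\theta|^2+\|\Delta_1\|^2.\tag{11}$$

**Lemma 5.** For either choice of $h$ and every $\gamma\in\Pi$,

$$\mathbb E_\theta\,J(\gamma,P_\theta)\ge\underline f(\Delta,Y).$$

*Proof.* Assume that the left side is finite. Take $\theta,\zeta,\omega$ independent and run $\gamma$ with

$$\xi=b+M\theta+(S+\Delta_1)\zeta .$$

Conditionally on $\theta$, choose $r$ optimally in (4), measurably in $\theta$. Then $\mathbb E|z-Fr|^2=\mathbb E_\theta J(\gamma,P_\theta)$. The conditional law of $r$ is always $\mathcal N(0,\Sigma_{\mathrm d})$, so $r$ is independent of $\theta$. The vector $z$ is square-integrable, and so is $u$ because $H$ has full column rank.

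By (10), the entries of $\operatorname{vertcat}(1,\sigma)$ are orthonormal in $L^2$. Let a tilde denote entrywise projection onto their span. We compute three projections.

First, (10) gives

$$\tilde\xi=b+Ms(\theta)+(S+\Delta_1)\zeta .$$

Second, $u_k$ is a function of $O_k[M,\ S+\Delta_1]\eta$ and $\omega$. By Lemma 4, there is a matrix $K_k$ with

$$\mathbb E[u_k\sigma^{\mathrm T}]=K_kO_k[M,\ S+\Delta_1].$$

Therefore $\tilde u=v+\Theta\tilde\xi$, with $\Theta\in\mathcal K$ and $v=\mathbb Eu-\Theta b$.

Third, $r$ is centered and independent of $\theta$, so $\tilde r=L\zeta$ with $L=\mathbb E[r\zeta^{\mathrm T}]$. The residual $r-L\zeta$ has covariance $\Sigma_{\mathrm d}-LL^{\mathrm T}$. In particular, $a=(v,\Theta,L)$ belongs to $\mathcal A$.

The projection of $z-Fr$ is now $(Z+\Phi\Delta)\hat\zeta+\Phi Ms(\theta)$. Its second moment is the sum of the first two terms of (6). The orthogonal residual is

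$$H(u-\tilde u)+GM(\theta-s(\theta))-F(r-L\zeta).$$

Applying $\Lambda$ does not increase its norm and removes its first term. The other two terms are uncorrelated, because $r$ and $\zeta$ are each centered and independent of $\theta$. The second moment of the residual is thus at least

$$\mathbb E|\Lambda F(r-L\zeta)|^2=\operatorname{tr}\big(\Omega(\Sigma_{\mathrm d}-LL^{\mathrm T})\big).$$

Adding the two contributions gives $\mathbb E|z-Fr|^2\ge f(a;\Delta,Y)\ge\underline f(\Delta,Y)$. ∎

Taking $(\Delta,Y)=(0,0)$ in Lemmas 1 and 5 shows that $J^\star=\varphi(0)$.

## V. SDP Formulation

With $\ell$ as in (7) and $T$ symmetric of order $p+1$, consider

$$\min_{v,\ \Theta\in\mathcal K,\ L,\ T}\quad\ell(L)+\operatorname{tr}T\tag{12a}$$

$$\text{s.t.}\quad\begin{bmatrix}T&-Z^{\mathrm T}\Lambda G&Z^{\mathrm T}\bar\Lambda\\-G^{\mathrm T}\Lambda Z&\kappa I-G^{\mathrm T}\Lambda G&\Phi^{\mathrm T}\bar\Lambda\\ \bar\Lambda Z&\bar\Lambda\Phi&I\end{bmatrix}\succeq0,\tag{12b}$$

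$$\begin{bmatrix}\Sigma_{\mathrm d}&L\\L^{\mathrm T}&I\end{bmatrix}\succeq0.\tag{12c}$$

All entries are jointly affine in $(v,\Theta,L,T,\kappa)$, and the size is polynomial in the horizon and the dimensions. Constraint (12c) says that $LL^{\mathrm T}\preceq\Sigma_{\mathrm d}$. Put $\Psi=\kappa I-\Phi^{\mathrm T}\Phi$.

**Lemma 6.** Fix $a\in\mathcal A$ and $\kappa\ge0$. The minimum of (12a) over $T$ subject to (12b) equals $\sup_{\mathcal M}(f-\kappa\operatorname{tr}Y)$, where $\min\emptyset=+\infty$. If this value is finite, then $\Psi\succeq0$, and every maximizer satisfies

$$\Psi X=0,\qquad\Psi\Delta=\Phi^{\mathrm T}Z.\tag{13}$$

*Proof.* By (8),

$$f-\kappa\operatorname{tr}Y=\ell(L)+\|\bar\Lambda Z\|^2+2\langle\Phi^{\mathrm T}Z,\Delta\rangle-\operatorname{tr}(\Delta^{\mathrm T}\Psi\Delta)-\operatorname{tr}(\Psi X).$$

The supremum over $\Delta$ and $X\succeq0$ is finite exactly when $\Psi\succeq0$ and $\operatorname{range}(\Phi^{\mathrm T}Z)\subseteq\operatorname{range}\Psi$. The maximizers are then given by (13), and the value is $\ell(L)+\operatorname{tr}T_0$, where

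$$T_0=Z^{\mathrm T}\bar\Lambda Z+Z^{\mathrm T}\Phi\Psi^\dagger\Phi^{\mathrm T}Z.$$

Since $\Lambda G=\Lambda\Phi$, a Schur complement turns (12b) into

$$\begin{bmatrix}T-Z^{\mathrm T}\bar\Lambda Z&-Z^{\mathrm T}\Phi\\-\Phi^{\mathrm T}Z&\Psi\end{bmatrix}\succeq0 .$$

This holds exactly when the same two conditions hold and $T\succeq T_0$. ∎

### A. The Penalized Problem

**Theorem 1.** For every $\kappa>0$, the value $V(\kappa)$ of Problem 1 equals the value of the SDP (12). If the SDP is feasible, it has a minimizer $(a,T)$, and the policy $\gamma_a$ in (5) is optimal among all causal policies. If it is infeasible, then $V(\kappa)=+\infty$.

*Proof.* By Lemmas 3 and 6, the value $c$ of the SDP is the common value in the second identity of (9), and it is attained when finite. For a minimizer and any $P$, Lemma 1 with an optimal coupling gives

$$J(\gamma_a,P)-\kappa W_2^2(P,\hat P)\le c.$$

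Conversely, take any $\gamma\in\Pi$ and $(\Delta,Y)\in\mathcal M$, and let $\theta$ be standard normal. By (11),

$$\mathbb E_\theta W_2^2(P_\theta,\hat P)\le|b|^2+\operatorname{tr}X+\|\Delta_1\|^2=\operatorname{tr}Y.$$

A supremum is at least an average, so Lemma 5 yields

$$\sup_P\big\{J(\gamma,P)-\kappa W_2^2(P,\hat P)\big\}\ge\underline f(\Delta,Y)-\kappa\operatorname{tr}Y .$$

The supremum of the right side over $\mathcal M$ is $c$. ∎

The same argument solves a zero-sum game. Fix sets $I_1,\dots,I_p\subseteq\{1,\dots,p\}$. An opponent chooses a square-integrable $d$, where $d_i$ is a Borel function of $(\zeta_j)_{j\in I_i}$ and of an independent seed of its own. It receives $J(\gamma,P)-\kappa\mathbb E|d|^2$, where $P$ is the law of $S\zeta+d$. For white nominal noise, a suitable choice of the $I_i$ describes an opponent who observes the noise causally but does not observe the controller's inputs.

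**Corollary 1.** Let $\mathcal D=\{[b,\Delta_1]:(\Delta_1)_{ij}=0\text{ for }j\notin I_i\}$. Add a variable $\Xi\in\mathcal D^\perp$ to (12), replace the $(2,1)$ block of (12b) by $\Xi-G^{\mathrm T}\Lambda Z$, and change the $(1,2)$ block symmetrically. Then Theorem 1 holds for this SDP and the controller's minimax problem in the game.

*Proof.* In Lemma 1 we now have $\Delta\in\mathcal D$. For $\Delta\in\mathcal D$ and fixed $\theta$, the strategy $d=b+M\theta+\Delta_1\zeta$ is admissible and produces $P_\theta$. Lemma 3 is unchanged when $\Delta$ is restricted to $\mathcal D$.

By the proof of Lemma 6, the modified constraint represents

$$\sup_{\mathcal M}\big(f-\kappa\operatorname{tr}Y-2\langle\Xi,\Delta\rangle\big).$$

For every $\Xi\in\mathcal D^\perp$, this is at least the supremum of $f-\kappa\operatorname{tr}Y$ with $\Delta$ restricted to $\mathcal D$. If that restricted supremum is finite, then $\Psi\succeq0$ and it is attained at some $\Delta^\star$. The choice $\Xi=\Phi^{\mathrm T}Z-\Psi\Delta^\star\in\mathcal D^\perp$ gives equality. The proof of Theorem 1 now applies. ∎

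### B. The Wasserstein Ball

**Theorem 2.** Let $\varepsilon>0$. In (12), treat $\kappa\ge0$ as a variable and add $\kappa\varepsilon^2$ to the objective.

1. This SDP has a minimizer $(a,T,\kappa)$. Its value is $U_{\mathrm{aff}}(\varepsilon)$, and $\gamma_a$ attains it.
2. With $c_0=\sqrt{1+\pi^2}$,
$$U_{\mathrm{aff}}(\varepsilon/c_0)\le U(\varepsilon)\le U_{\mathrm{aff}}(\varepsilon),\qquad U_{\mathrm{aff}}(\varepsilon)-J^\star\le c_0^2\,\big(U(\varepsilon)-J^\star\big).$$
3. If $\kappa>\|\Phi\|_2^2$ at a minimizer, then $U(\varepsilon)=U_{\mathrm{aff}}(\varepsilon)$.
4. If Assumption 1 holds and $J^\star>0$, then $U(\varepsilon)=U_{\mathrm{aff}}(\varepsilon)$ for all sufficiently small $\varepsilon$.

*Proof. Part 1.* The point $(0,0)\in\mathcal M$ satisfies $\operatorname{tr}Y<\varepsilon^2$. Lagrange duality therefore gives, for every $a$,

$$\max_{\mathcal M_\varepsilon}f=\min_{\kappa\ge0}\Big\{\kappa\varepsilon^2+\sup_{\mathcal M}(f-\kappa\operatorname{tr}Y)\Big\}.$$

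By Lemmas 3 and 6, the SDP attains the value $\varphi(\varepsilon)$. By Lemma 1, the worst-case cost of $\gamma_a$ is at most $\varphi(\varepsilon)$.

Now let $\gamma$ be any randomized affine policy, and let $(\Delta,Y)$ maximize $\underline f$ on $\mathcal M_\varepsilon$. The function

$$q(c)=J\big(\gamma,\mathcal N(c,(S+\Delta_1)(S+\Delta_1)^{\mathrm T})\big)$$

is quadratic, because changing $c$ only shifts $z$ by a linear function of $c$. Put $\beta=(\varepsilon^2-\|\Delta_1\|^2)^{1/2}$ and $q^\star=\max_{|c|\le\beta}q(c)$. The laws with $|c|\le\beta$ lie in the ball, so the worst-case cost of $\gamma$ is at least $q^\star$.

For standard normal $\theta$, we have $\mathbb E|b+M\theta|^2\le\beta^2$. If $\beta>0$, the S-lemma [23] provides $\tau\ge0$ such that

$$q(c)\le q^\star+\tau(|c|^2-\beta^2)\qquad\text{for all }c.$$

Hence $q^\star\ge\mathbb Eq(b+M\theta)$. This also holds trivially if $\beta=0$. Lemma 5 gives $q^\star\ge\varphi(\varepsilon)$, so $U_{\mathrm{aff}}(\varepsilon)=\varphi(\varepsilon)$.

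*Part 2.* Let $(\Delta,Y)$ maximize $\underline f$ on $\mathcal M_{\varepsilon/c_0}$, and use the cosine density. The columns of $M$ are orthogonal and $|\theta_i|\le\pi$, so $|M\theta|\le\pi\sqrt{\operatorname{tr}X}$. By (11) and the Cauchy–Schwarz inequality,

$$W_2^2(P_\theta,\hat P)\le\big(|b|+\pi\sqrt{\operatorname{tr}X}\big)^2+\|\Delta_1\|^2\le c_0^2\operatorname{tr}Y\le\varepsilon^2 .$$

Thus every $P_\theta$ lies in the ball, and Lemma 5 gives $U(\varepsilon)\ge\varphi(\varepsilon/c_0)$. Concavity in $\varepsilon^2$ gives $\varphi(\varepsilon/c_0)-J^\star\ge c_0^{-2}(\varphi(\varepsilon)-J^\star)$, which proves the remaining bound.

*Part 3.* Let $(a,T,\kappa)$ be any minimizer, and let $(\Delta,Y)$ maximize $\underline f$ on $\mathcal M_\varepsilon$. Then

$$\varphi(\varepsilon)\le f(a;\Delta,Y)\le f(a;\Delta,Y)-\kappa\operatorname{tr}Y+\kappa\varepsilon^2\le\varphi(\varepsilon).$$

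So $(\Delta,Y)$ is a maximizer in Lemma 6, and (13) holds. If $\kappa>\|\Phi\|_2^2$, then $X=0$. All the $P_\theta$ then coincide with one Gaussian law in the ball, and Lemma 5 gives $U(\varepsilon)\ge\varphi(\varepsilon)$.

*Part 4.* Suppose that the claim fails along $\varepsilon_j\downarrow0$. By Part 3, the corresponding minimizers have $\kappa_j=\|\Phi_j\|_2^2$. By (13),

$$\|\Phi_j^{\mathrm T}Z_j\|\le\|\Phi_j\|_2^2\,\varepsilon_j .$$

For every fixed $a$ we have $\limsup_j\varphi(\varepsilon_j)\le f(a;0,0)$, so $\varphi(\varepsilon_j)\to J^\star$. Also $\|Z_j\|^2\le f(a_j;0,0)\le\varphi(\varepsilon_j)$. Since $S$ is invertible, $H$ has full column rank and $L_j$ is bounded, the $a_j$ are bounded. A limit point $a$ minimizes $f(\cdot\,;0,0)$ and satisfies $\Phi^{\mathrm T}Z=0$.

We claim that $Z=0$. Write $Z=[\bar z,Z_1]$. No input depends on $w_{N-1}$, so the last $n$ columns of $\Phi$ equal $F$. Thus $F^{\mathrm T}Z=0$, and

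$$\|Z_1\|^2=\langle\Phi S-FL,Z_1\rangle=0.$$

Optimality in $v$ gives $H^{\mathrm T}\bar z=0$, and hence $G^{\mathrm T}\bar z=0$. Since $g=G\operatorname{vertcat}(\mu_0,0,\dots,0,-\mu_{\mathrm d})$, we obtain $|\bar z|^2=(g+Hv)^{\mathrm T}\bar z=0$. This proves the claim.

It follows that $J^\star=\operatorname{tr}(\Omega\Gamma)$, where $\Gamma=\Sigma_{\mathrm d}-LL^{\mathrm T}$. From $FLS^{-1}=\Phi$, the last $n$ columns of $LS^{-1}$ form $I_n$, so $LL^{\mathrm T}\succ0$. Let $L_t=L+\tfrac t2\Gamma(LL^{\mathrm T})^{-1}L$. Then

$$\Sigma_{\mathrm d}-L_tL_t^{\mathrm T}=(1-t)\Gamma-\tfrac{t^2}4\Gamma(LL^{\mathrm T})^{-1}\Gamma,$$

which is positive semi-definite for small $t>0$. At $(v,\Theta,L_t)$, the value of $f(\cdot\,;0,0)$ is $(1-t)J^\star+O(t^2)$. Since $J^\star>0$, this contradicts optimality. ∎

*Remark.* With $Q_k=0$, $R_k=0$ and $\lambda=1$, the number $\sqrt{U_{\mathrm{aff}}(\varepsilon)}$ is the smallest radius of a ball around $\rho_{\mathrm d}$ into which a randomized affine policy can steer the whole ambiguity set. Theorem 2 thus decides the terminal requirement of [10] exactly for this policy class, in the absence of path constraints.

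## VI. Deterministic Policies

A deterministic policy must produce all of the target's spread from the exogenous noise. This makes it sensitive to changes in the noise law, however strong the actuation is.

**Theorem 3.** Let $\varepsilon>0$ and $\Sigma_\xi\ne0$. For every system (3) and every deterministic causal policy,

$$\sup_{W_2(P,\hat P)\le\varepsilon}W_2^2(\rho_N,\rho_{\mathrm d})\ \ge\ \frac{\varepsilon^2\,\|\Sigma_{\mathrm d}\|_2}{\varepsilon^2+\pi^2\|\Sigma_\xi\|_2}.\tag{14}$$

The ratio of the best deterministic value of Problem 2 to $U(\varepsilon)$ is unbounded, even over scalar one-step instances that satisfy Assumption 1 and have $A_0=B_0=R_0=1$.

*Proof.* Assume that the left side of (14) is finite. Let $e$ be a unit eigenvector of $\Sigma_{\mathrm d}$ for its largest eigenvalue, and put

$$\alpha=\|\Sigma_{\mathrm d}\|_2^{1/2},\qquad\beta=\frac{\varepsilon}{\pi\|\Sigma_\xi\|_2^{1/2}}.$$

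The scalar $e^{\mathrm T}(x_N-\mu_{\mathrm d})$ is a function of $\xi$ alone. Under $\hat P$, on an enlarged probability space, its quantile representation writes it almost surely as $q(\zeta_0)$. Here $q$ is non-decreasing and $\zeta_0$ is standard normal.

For $|\tau|\le\pi\beta$, reweight this space by $\exp(\tau\zeta_0-\tau^2/2)$, and let $P^\tau$ be the resulting law of $\xi$. Taking a marginal does not increase relative entropy, so $\mathrm{KL}(P^\tau\|\hat P)\le\tau^2/2$. By (2), $P^\tau$ lies in the ball.

Under $P^\tau$, the scalar above has the law of $q(\zeta_0+\tau)$ with $\zeta_0$ standard normal. Projecting onto $e$ and using the monotone coupling gives

$$W_2^2(\rho_N,\rho_{\mathrm d})\ge\mathbb E\big(q(\zeta_0+\tau)-\alpha\zeta_0\big)^2 .$$

Average over $\tau=\beta\theta$, where $\theta$ has the cosine density. By Lemma 4, $q(\zeta_0+\beta\theta)$ is orthogonal to $\chi=\beta\zeta_0-s(\theta)$. Hence

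$$\mathbb E\big[(q(\zeta_0+\beta\theta)-\alpha\zeta_0)\chi\big]=-\alpha\beta,\qquad\mathbb E\chi^2=1+\beta^2.$$

The Cauchy–Schwarz inequality bounds the average below by $\alpha^2\beta^2/(1+\beta^2)$, which is (14).

For the last claim, take $x_1=x_0+u_0+w_0$, $\mu_0=0$, $\Sigma_\xi=I_2$, $\varepsilon=1$, $Q_0=0$, $\rho_{\mathrm d}=\mathcal N(0,\alpha^2)$ and $\lambda=\alpha^2\ge1$. Use $u_0=-x_0+\nu$ with $\nu\sim\mathcal N(0,\alpha^2-1)$. Throughout the ball, $W_2(\rho_1,\rho_{\mathrm d})\le1$ and $\mathbb Eu_0^2\le\alpha^2+3$. Thus $U(1)\le2\alpha^2+3$. By (14), every deterministic policy has worst-case cost at least $\alpha^4/(1+\pi^2)$. Let $\alpha\to\infty$. ∎

Removing the random term from (5) also destroys tractability.

**Theorem 4.** Given rational data and a rational $\beta$, it is NP-hard to decide whether some deterministic affine policy has objective at most $\beta$ in Problem 1. This holds even for scalar inputs and outputs with $Q_k=0$, $R_k=\lambda=1$ and $\kappa=2$.

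*Proof.* We reduce from the NP-complete problem PARTITION [24]: given positive integers $c=(c_1,\dots,c_N)$, decide whether $c^{\mathrm T}\varsigma=0$ for some $\varsigma\in\{\pm1\}^N$.

Put $\alpha=|c|^2$ and $\delta=1/(5N^2\alpha^2)$. Take $n=p=N$, $x_0=0$, $x_{k+1}=x_k+e_{k+1}u_k$ and $y_k=\xi_{k+1}$, where $e_i$ is the $i$-th unit vector. Then $x_N=u$, and the deterministic affine policies are $u=v+\Theta\xi$ with $\Theta$ lower triangular. With $\mathbf 1$ the all-ones vector, set $\mu_{\mathrm d}=0$ and

$$\Sigma_{\mathrm d}=I-\delta cc^{\mathrm T},\qquad4\Sigma_\xi=I-\delta\alpha\big(I-\mathbf 1\mathbf 1^{\mathrm T}/N\big),\qquad\beta=\operatorname{tr}\Sigma_{\mathrm d}-2\operatorname{tr}\Sigma_\xi .$$

Both covariances are positive definite.

Suppose $c^{\mathrm T}\varsigma=0$, and take $v=0$ and $\Theta=\operatorname{diag}(\varsigma)$. Since $\Theta c\perp\mathbf 1$ and $|\Theta c|^2=\alpha$, we have $\Theta\Sigma_{\mathrm d}\Theta\succeq4\Sigma_\xi$. Given $P$, let $(\xi,\hat\xi)$ be an optimal coupling of $P$ and $\hat P$. Use $r=\Theta(2\hat\xi+r')$ in (4), with an independent $r'\sim\mathcal N(0,\Theta\Sigma_{\mathrm d}\Theta-4\Sigma_\xi)$. This gives

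$$J\le2\mathbb E|\xi|^2-4\mathbb E[\xi^{\mathrm T}\hat\xi]+\operatorname{tr}\Sigma_{\mathrm d}=2W_2^2(P,\hat P)+\beta .$$

Conversely, suppose that $(v,\Theta)$ satisfies $J\le2W_2^2(P,\hat P)+\beta$ for every $P$. A point mass at $b$ gives $|v+\Theta b|\le|b|$. Hence $v=0$ and $\|\Theta\|_2\le1$. For $P=\mathcal N(0,t^2bb^{\mathrm T})$ with $t>0$, formula (1) gives

$$2t^2\big(|\Theta b|^2-|b|^2\big)-2t\sqrt{b^{\mathrm T}\Theta^{\mathrm T}\Sigma_{\mathrm d}\Theta b}+4t\sqrt{b^{\mathrm T}\Sigma_\xi b}\le0 .$$

Dividing by $t$ and letting $t\downarrow0$ yields $\Theta^{\mathrm T}\Sigma_{\mathrm d}\Theta\succeq4\Sigma_\xi$.

Testing this inequality on $\mathbf 1$ gives $|\Theta\mathbf 1|^2-\delta(c^{\mathrm T}\Theta\mathbf 1)^2\ge N$. Since $\|\Theta\|_2\le1$, it follows that $c^{\mathrm T}\Theta\mathbf 1=0$.

The same inequality gives $\Theta^{\mathrm T}\Theta\succeq(1-\delta\alpha)I$. The diagonal entries of a triangular matrix are its eigenvalues, so $\Theta_{ii}^2\ge1-\delta\alpha$. Each row has norm at most one, so its off-diagonal part has squared norm at most $\delta\alpha$. With $\varsigma_i=\operatorname{sign}\Theta_{ii}$,

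$$|(\Theta\mathbf 1)_i-\varsigma_i|\le\delta\alpha+\sqrt{N\delta\alpha}\le2\sqrt{N\delta\alpha}.$$

Therefore $|c^{\mathrm T}\varsigma|\le2N\alpha\sqrt\delta<1$. As $c^{\mathrm T}\varsigma$ is an integer, it is zero. ∎

*Remark.* The reduction uses a nominal law that is correlated in time. It concerns the exact optimal value and does not exclude approximation algorithms.

## VII. An Example in Which Nonlinear Feedback Is Better

The following example shows that $c_0$ cannot be replaced by $1$ in Theorem 2, and that Part 4 of that theorem needs a small radius.

**Theorem 5.** Consider $N=1$, $x_1=x_0+u_0+w_0$, $y_0=x_0$ and $\xi=(x_0,w_0)$. Let $\hat P=\mathcal N(0,2I_2)$, $\rho_{\mathrm d}=\mathcal N(0,8)$, $Q_0=0$ and $R_0=\lambda=1$. Then $U(1)<U_{\mathrm{aff}}(1)=4$.

*Proof.* Every law in the ball can be represented as

$$x_0=\zeta_1+\zeta_2+\tfrac12(e+e'),\qquad w_0=\zeta_1-\zeta_2+\tfrac12(e-e'),\qquad\mathbb Ee^2+\mathbb Ee'^2\le2,\tag{15}$$

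where $\zeta_1,\zeta_2$ are independent standard normals. Conversely, every such law lies in the ball.

*Step 1: affine policies.* Let $b=\pm1$ be an independent fair sign. For each value of $b$, take $e=b-\zeta_1$ and $e'=0$. Then $\chi:=x_0+w_0=b+\zeta_1$. Given a randomized affine policy, choose $r$ optimally in (4) for each $b$, so that $r$ is independent of $b$. Pointwise,

$$u_0^2+(\chi+u_0-r)^2=\tfrac12(2u_0+\chi-r)^2+\tfrac12(\chi-r)^2\ge(2u_0+\chi-r)e-\tfrac12e^2+\tfrac12(\chi-r)^2.$$

We have $\mathbb Ee=\mathbb E[\chi e]=\mathbb E[x_0e]=0$, and hence $\mathbb E[u_0e]=0$. The right side therefore has expectation

$$\mathbb E[r\zeta_1]-1+\big(5-\mathbb E[r\zeta_1]\big)=4.$$

Thus $U_{\mathrm{aff}}(1)\ge4$.

*Step 2: a nonlinear policy.* For a constant $b\in[-1,1]$ and a function $\psi$, put

$$I_\psi(b)=\mathbb E\Big[\psi\big(\tfrac12(b+\zeta_1)+\zeta_2\big)\,(b-\zeta_1)\Big].$$

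For $\psi(t)=t^3$, Gaussian integration by parts gives $I_\psi(b)=(b^4+12b^2-15)/8\le-1/4$. By dominated convergence, uniformly in $b$, we can choose $K$ so large that

$$\psi(t)=\max\{-K,\min\{t^3,K\}\}$$

satisfies $I_\psi<0$ on $[-1,1]$. Fix this $\psi$. Let $\gamma^\delta$ be the policy $u_0=\nu+\delta\psi(x_0)$, where $\nu$ is an independent standard normal.

For a law (15), take $r=2\zeta_1+2\nu$ and define $\epsilon=\mathbb E(x_1-r)^2-W_2^2(\rho_1,\rho_{\mathrm d})\ge0$. Since $x_1-r=e-\nu+\delta\psi(x_0)$,

$$J(\gamma^\delta,P)\le4-\mathbb Ee'^2-\epsilon+2\delta\,\mathbb E[\psi(x_0)e]+2\delta^2K^2.\tag{16}$$

The case $\delta=0$ gives $U_{\mathrm{aff}}(1)=4$.

*Step 3: strict improvement.* Suppose that there are $\delta_j\downarrow0$ and laws $P_j$ in the ball with $J(\gamma^{\delta_j},P_j)\ge4-\delta_j^2$. By (16),

$$\mathbb Ee_j'^2\to0,\qquad\epsilon_j\to0,\qquad\liminf_j\mathbb E[\psi(x_{0,j})e_j]\ge0.\tag{17}$$

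The vectors $(\zeta_1,\zeta_2,e_j,e'_j)$ are bounded in $L^2$. Along a subsequence they converge in law to $(\zeta_1,\zeta_2,e,0)$, with $\mathbb Ee^2\le2$. Keeping $\nu$ independent, the pairs $(x_{1,j},r)$ converge in law to $(x,r)$, where $x=2\zeta_1+e+\nu$.

Let $q_j$, $q$ and $q_{\mathrm d}$ be the quantile functions of $x_{1,j}$, $x$ and $r$. Then

$$\tfrac12\epsilon_j=\int_0^1q_jq_{\mathrm d}-\mathbb E[x_{1,j}r].$$

The $q_j$ are bounded in $L^2(0,1)$ and converge almost everywhere to $q$, so they converge weakly. The products $x_{1,j}r$ are uniformly integrable, because $x_{1,j}$ is bounded in $L^2$ and $r$ is Gaussian. Passing to the limit gives $\mathbb E[xr]=\int_0^1qq_{\mathrm d}$.

Thus $(x,r)$ is an optimal coupling. Since $r$ has no atoms, $x=\phi(r)$ almost surely for a non-decreasing function $\phi$. But $x=r/2+\zeta_1+e$, and conditionally on $(\zeta_1,e)$ the variable $r$ has a positive density on $\mathbb R$. For almost every $(\zeta_1,e)$, therefore,

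$$\phi(t)-t/2=\zeta_1+e\qquad\text{for Lebesgue-almost every }t.$$

This forces $\zeta_1+e$ to be a constant $b$. Since $\mathbb Ee^2=b^2+1\le2$, we have $|b|\le1$.

The function $\psi$ is bounded and continuous, and the $e_j$ are bounded in $L^2$. Hence $\mathbb E[\psi(x_{0,j})e_j]\to I_\psi(b)<0$, which contradicts (17). For all sufficiently small $\delta>0$, the worst-case cost of $\gamma^\delta$ is therefore at most $4-\delta^2$. ∎

## VIII. Conclusion

For unconstrained linear systems with Gaussian nominal and target laws, Wasserstein-penalized minimax covariance steering is an SDP over the full class of causal policies. On a Wasserstein ball, the same construction is exact among randomized affine policies and is within a universal factor, in the radius, of all causal policies. Its random input supplies the part of the target covariance that should not be entrusted to uncertain noise. Without that input, the cost on a ball can be larger by an unbounded factor, and penalized affine synthesis is NP-hard.

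We have not determined the best constant in Theorem 2. Path constraints, and opponents who observe the controller's inputs, also remain to be treated.
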